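# Memory and Block Length Needed for NIC-Like Subspace Tracking: Small-Step Bounds for Equivariant Rules on Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The NIC algorithm of Miao and Hua tracks an $r$-dimensional principal subspace at a speed that is insensitive to the range $\kappa$ of the signal eigenvalues. Its on-line form stores an $r\times r$ matrix for this purpose. We determine how much of this memory can be given up when each update uses $m$ fresh samples. The data are independent Gaussian signals in white noise, and the step size is constant and tends to zero. A rule may be arbitrarily nonlinear, but it must be rotation equivariant, keep one copy of the weights, and have a steady state with the reflection symmetries of the data. Its penalty is the normalized product of time constant and excess error. For fixed $m$ and $r$, we find the least penalty for every spectrum and every memory dimension $d$, up to logarithmic factors in $\kappa$. In the worst case, for $r$ large relative to $m$, the penalty descends through the orders $\kappa,\kappa^{1/2},\kappa^{1/3},\ldots$, with steps near $d=r^2/4,\,r^2/3,\ldots$. We also find the exact $d$ at which it becomes bounded. For memoryless rules that do not know the spectrum, the least penalty has order $\kappa$, $\kappa^{3/4}$, $\kappa^{1/4}$, $\log\kappa$, and $1$ for $m\le r-2$, $m=r-1$, $m=r$, $m=r+1$, and $m\ge r+2$, respectively.**

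## I. Introduction

LEARNING rules for principal subspace analysis (PSA) come in two kinds. Oja's subspace rule [1] and the LMSER rule [2] use only the current weights and the current sample, and they slow down when the signal eigenvalues are spread out. The PAST algorithm [3] and the novel information criterion (NIC) algorithm of Miao and Hua [4] avoid this slowdown by storing the inverse of the $r\times r$ covariance matrix of the hidden layer.

Miao and Hua also proposed an NIC rule without this matrix [4, eq. (36)], in which one sample stands in for the covariance. They noted that it is confined to $r=1$, since otherwise the matrix to be inverted is singular. This raises a question about the limits of their method. Can a better criterion, a nonlinearity, or a few more samples per update provide the speed of the NIC with less memory?

Earlier work gives the speed and steady-state error of particular subspace algorithms [5], [6], and discusses the convergence of the NIC iteration [7]. For LMS filters, the comparison of errors at equal speed is classical [8], as is the optimization of single-sample nonlinearities [9]–[11]. Quadratic lower bounds on the number of stored bits are known for streaming regression and principal component analysis [12]–[15]. Preconditioners with a limited budget of stored vectors are studied for regression in [16], and a symmetry bound for estimating second moments in an unknown basis appears in [17]. To our knowledge, these works do not determine how the best subspace tracking performance depends jointly on memory, block length, and spectrum.

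In this paper, we determine that dependence for rotation equivariant rules and Gaussian data in the small-step limit. Within this model, a single-sample rule that is insensitive to the spectrum needs all $r(r-1)/2$ directional degrees of freedom of the NIC's matrix. With somewhat less than half of them, its worst-case order in $\kappa$ is that of Oja's rule. A rule with no memory and no knowledge of the spectrum needs exactly $r+2$ samples per update.

Section II fixes the notation. Section III defines the class of rules and states the theorems. Section IV constructs rules that attain the bounds, and Section V proves the lower bounds. Section VI applies the results to the algorithms of [4], and Section VII concludes.

## II. Preliminaries

### A. Notations

| Symbol | Meaning |
|---|---|
| $Y_i$, $Y_J$ | Row $i$ of $Y$; the rows indexed by $J$. |
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | Euclidean or Frobenius norm and inner product. |
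| $O(r)$, $O(J)$ | Orthogonal group; its subgroup acting on the coordinates in $J$. |
| $g,g_1,g_2,\ldots$ | Independent standard normal variables. |
| $a\lesssim b$ | $a\le Cb$, where $C$ depends only on $m$ and $r$. |
| $a\asymp b$ | $a\lesssim b$ and $b\lesssim a$. |

Bounding the normal density by its maximum gives, for $z,\mu>0$,

$$E\,(z+\mu g^2)^{-1}\le\sqrt{\pi/(2\mu z)}.\tag{1}$$

### B. Conventional PSA Rules

Fix $n>r$, $\kappa\ge2$, and $0<\sigma^2\le1/2$. The samples are independent $N(0,R)$ vectors in $\mathbb R^n$, with

$$R=U\Lambda U^T+\sigma^2U_\perp U_\perp^T,\qquad \Lambda=\operatorname{diag}(\lambda_i),\quad\kappa\ge\lambda_1\ge\cdots\ge\lambda_r\ge1.\tag{2}$$

Here $[U,U_\perp]$ is orthogonal. Let $\mathcal R_\kappa$ be the set of all such $R$. Each update receives a block $X\in\mathbb R^{n\times m}$ of fresh samples. For orthonormal weights $W\in\mathbb R^{n\times r}$, put $Y=W^TX$ and $S=YY^T$. The usual update directions have the form

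$$h(W,X)=(I-WW^T)XB(Y)^T,\tag{3}$$

where $B$ is an $r\times m$ *gain*. There are three basic examples.

- Oja's rule has $B=Y$.
- The NIC is $\frac12[\log\det(W^TRW)-\operatorname{tr}W^TW]$. Its gradient, with $XX^T$ in place of $R$, has $B=S^{-1}Y$. We call this the *block NIC*. For $m=r=1$, it is the direction in [4, eq. (36)].
- The recursive least-squares (RLS) form of the NIC, with its two weight matrices identified as in PAST, uses a stored matrix $P$. The small-step steady state of $P$ at $W=U$ is proportional to $\Lambda^{-1}$, which gives $B=\Lambda^{-1}Y$.

## III. Minimax Formulation for PSA Rules

### A. Rules, Memory, and Penalty

Let $K$ be a closed subgroup of $O(r)$ that contains the diagonal sign matrices. A *$K$-rule* is a Borel map $h(W,X)\in\mathbb R^{n\times r}$ such that $W^Th$ is skew symmetric, $E\|h\|^2<\infty$ for independent $N(0,R)$ samples with any positive definite $R$, and

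$$h(OWQ,OX)=O\,h(W,X)\,Q\qquad\text{for }O\in O(n),\ Q\in K.\tag{4}$$

The form (3) is not assumed. With $h=h(W_{k-1},X_k)$, the weights are updated and orthonormalized by

$$W_k=(W_{k-1}+\eta h)(I+\eta^2h^Th)^{-1/2}.\tag{5}$$

We measure performance at $W=U$.

Condition (4) says that the rule has no preferred input coordinates and treats $W$ and $WQ$ as the same state. Its state therefore has $\dim O(r)-\dim K$ more dimensions than the subspace itself. We call this number the *memory* of the rule.

The definition also describes auxiliary variables of the hidden layer. Suppose that such a variable ranges over a $d$-dimensional manifold on which changes of basis act smoothly, as in $P\mapsto Q^TPQ$. Freeze it at its steady-state value for $W=U$. If that value is unique, it is fixed by the sign matrices, because they preserve the law of the data. The frozen algorithm is then a $K$-rule, where $K$ is the stabilizer of the value. Its memory is the dimension of an orbit, which is at most $d$.

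*Lemma 3.1:* Each $K$ determines a partition of $\{1,\ldots,r\}$ into *cells* $J$ such that $K\supseteq\prod_JO(J)$. The memory equals the number of pairs of indices that lie in different cells.

*Proof:* Let $E_{ij}=e_ie_j^T-e_je_i^T$. Conjugation by $\operatorname{diag}(\epsilon_1,\ldots,\epsilon_r)$ multiplies $E_{ij}$ by $\epsilon_i\epsilon_j$, and these characters are distinct for distinct pairs. Hence the Lie algebra of $K$ is spanned by some of the $E_{ij}$. Since $[E_{ij},E_{jk}]=E_{ik}$ for distinct $i,j,k$, the pairs that occur are exactly the pairs within the cells of a partition. Exponentiating and adjoining the sign matrices gives the claim. □

Now let $W=U$, $Y=U^TX$, $Z=U_\perp^TX/\sigma$, and $H(Y,Z)=U_\perp^Th(U,X)$. The matrix $Z$ is standard normal and independent of $Y$. By (4),

$$H(QY,O'Z)=O'H(Y,Z)Q^T\qquad\text{for }Q\in K,\ O'\in O(n-r).\tag{6}$$

Define the gain of a general rule by $B_i(Y)=\sigma^{-1}E_Z[H_{1i}Z_1]$. This agrees with (3), does not depend on $\Lambda$, and satisfies $B(QY)=QB(Y)$ for $Q\in K$. Put

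$$a_i=E[B_iY_i^T],\qquad v_i=\lambda_i\sigma^{-2}EH_{1i}^2,\qquad\gamma_i=1-\sigma^2/\lambda_i\in[\tfrac12,1].$$

The inequalities of Bessel and Cauchy–Schwarz give

$$v_i\ge\lambda_iE\|B_i\|^2\ge a_i^2/m,\tag{7}$$

with equality in the first step for rules of the form (3).

*Lemma 3.2:* Suppose that $\eta^{-1/2}(W_0-U)$ converges as $\eta\to0$. Then $\eta^{-1/2}U_\perp^TW_{\lfloor t/\eta\rfloor}$ converges weakly to the solution of

$$dA_{ji}=-\gamma_ia_iA_{ji}\,dt+\sigma\sqrt{v_i/\lambda_i}\;d\beta_{ji},\tag{8}$$

where the $\beta_{ji}$ are independent Brownian motions.

*Proof:* See Appendix A.

Suppose that all $a_i>0$. The longest time constant of (8), counted in samples, is $m/(\eta\min_i\gamma_ia_i)$. To second order, the reconstruction error $\frac12E\|x-WW^Tx\|^2$ exceeds its minimum by $\frac\eta2\sum_{j,i}\lambda_i\gamma_iA_{ji}^2$. Under the stationary law of (8), this excess has mean

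$$\tfrac14\eta\sigma^2(n-r)\sum_iv_i/a_i.$$

We multiply the worst time constant over a set $\mathcal R$ by the worst excess error, and divide by $\sigma^2r(n-r)/4$. The result is the *penalty*

$$M(h,\mathcal R)=\frac mr\cdot\frac{\sup_{\mathcal R}\sum_iv_i/a_i}{\inf_{\mathcal R}\min_i\gamma_ia_i}.\tag{9}$$

We set $M=\infty$ if the denominator is not positive. The penalty is unchanged when $h$ is multiplied by a positive constant, and $M\ge1$ by (7). At a prescribed excess error, the time constant is proportional to $M$.

### B. The Least Penalty

Let $M_d(R)$ be the infimum of $M(h,\{R\})$ over rules with memory at most $d$. Such a rule may be designed for the exact eigenvalues of $R$. For an index set $J$ with eigenvalues $\mu_1\ge\cdots\ge\mu_b$, define the *effective spread*

$$\rho(J)=\begin{cases}1,&b\le m,\\ \mu_m^{3/4}\mu_{m+1}^{1/4}/\mu_b,&b>m.\end{cases}$$

Let $\rho_d(R)$ be the minimum of $\max_J\rho(J)$ over partitions that separate at most $d$ pairs.

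*Theorem 3.1:* For all $m$, $d$, and $R\in\mathcal R_\kappa$,

$$\rho_d(R)/\sqrt{\log\kappa}\ \lesssim\ M_d(R)\ \lesssim\ \rho_d(R)\log\kappa.$$

The next theorem concerns the worst case $M_d(\kappa)=\sup_{R\in\mathcal R_\kappa}M_d(R)$ and has no logarithmic loss.

*Theorem 3.2:*

(a) Write $r=qm+\ell$ with $0\le\ell<m$, and let

$$d^*=\binom r2-q\binom m2-\binom\ell2.$$

If $d\ge d^*$, then $M_d(\kappa)\asymp1$. If $d<d^*$, then $M_d(\kappa)\gtrsim\kappa^{3/(4r-4)}$.

(b) For every integer $L\ge1$, we have $M_d(\kappa)\asymp\kappa^{1/L}$ whenever

$$\frac{L-1}{L}\cdot\frac{r^2}2\ \le\ d\ <\ \frac L{L+1}\cdot\frac{r^2}2-\binom{L+1}2(m+2)^2.\tag{10}$$

The NIC also needs no advance knowledge of the eigenvalues. To measure the cost of this property without memory, let $M_{\rm self}(\kappa)$ be the infimum of $M(h,\mathcal R_\kappa)$ over $O(r)$-rules. One rule and one step size must now serve the whole class.

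*Theorem 3.3:* For all $m$ and $r$,

$$M_{\rm self}(\kappa)\asymp\begin{cases}\kappa,&m\le r-2,\\ \kappa^{3/4},&m=r-1,\\ \kappa^{1/4},&m=r,\\ \log\kappa,&m=r+1,\\ 1,&m\ge r+2.\end{cases}$$

The upper bounds in the three theorems are proved in Section IV, and the lower bounds in Section V.

### C. Remarks and Comparisons

1) Memory and samples help in different ways. Memory splits the spectrum into cells, at a cost of one dimension per separated pair. A block of $m$ samples removes the $m-1$ largest eigenvalues of each cell from its effective spread.

2) The case $m=1$, $d=0$ is the subspace counterpart of choosing a data nonlinearity for LMS [9], [10]. The main content of the theorems is the dependence on $d$ and $m$.

3) The bounds in [12]–[15] cover general algorithms with finitely many bits. Our class is narrower, but within it we obtain the exact power of $\kappa$. Sharan, Sidford, and Valiant [12] conjectured that subquadratic memory forces a polynomial dependence on the condition number in regression. Theorem 3.2 is a statement of this kind for our model, and it does not prove their conjecture.

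4) Step-size schedules and additional $n$-dimensional vectors, such as an averaged copy of the weights [18], are outside the model. So are steady states that break the sign symmetries of the data.

## IV. Learning Rules That Attain the Bounds

We use rules of the form (3). Apart from the block NIC, their gains are bounded or polynomial, so the moment condition holds.

### A. The Regularized NIC Gain

For $t>0$, let $B^t=(S+tI)^{-1}Y$, and write $a_i(t)$ and $v_i(t)$ for its coefficients. Let $\nu_i$ be the smallest eigenvalue of the $m\times m$ matrix $\sum_{j\ne i}Y_j^TY_j$, and put

$$\omega_i(t)=E\,\frac{\lambda_i}{\lambda_i+t+\nu_i}.$$

*Lemma 4.1:* We have

$$a_i(t)\asymp\omega_i(t),\qquad v_i(t)\lesssim\bigl(1+\sqrt{\lambda_i/t}\bigr)\omega_i(t).\tag{11}$$

If $r\ge m$ and $t\le\lambda_m$, then also

$$\sum_iv_i(t)\lesssim\sqrt{\lambda_m/t}\,\log\kappa.\tag{12}$$

*Proof:* Condition on all rows except $Y_i$, and let $N=tI+\sum_{j\ne i}Y_j^TY_j$. The matrix inversion lemma gives $B_i^t=Y_iN^{-1}/(1+q)$, where $q=Y_iN^{-1}Y_i^T$. Let $x_1\ge\cdots\ge x_m$ be the eigenvalues of $\lambda_iN^{-1}$, so that $x_1=\lambda_i/(t+\nu_i)$. Then $q=\sum_jx_jg_j^2$, and

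$$B_i^tY_i^T=\frac q{1+q},\qquad\lambda_i\|B_i^t\|^2=\frac{\sum_jx_j^2g_j^2}{(1+q)^2}\le\frac{x_1q}{(1+q)^2}.\tag{13}$$

The conditional mean of the first expression lies between $\Pr(g^2\ge1)\,x_1/(1+x_1)$ and $mx_1/(1+x_1)$. By (1), the conditional mean of the second is at most $\min(mx_1^2,\sqrt{\pi x_1/2})$. Treating $x_1\le1$ and $1<x_1\le\lambda_i/t$ separately gives (11).

For (12), apply the inversion lemma to a column. Each column of $\Lambda^{1/2}B^t$ has the form $Cz/(1+z^TCz)$, where

$$C=(GG^T+t\Lambda^{-1})^{-1},$$

and $z\in\mathbb R^r$ and $G\in\mathbb R^{r\times(m-1)}$ are independent and standard normal. By (1), $\sum_iv_i(t)\lesssim E\sqrt{\lambda_{\max}(C)}$.

Now $\sqrt{\lambda_{\max}(C)}$ is the largest norm of an $x$ with $x^TC^{-1}x\le1$. Split $x$ into $x',x''$ and $G$ into $G',G''$ after row $m-1$, and put $\theta=\sqrt{\lambda_m/t}\ge1$. The constraint implies $\|x''\|\le\theta$, $\|x'\|\le\sqrt\kappa\,\theta$, and $\|G^Tx\|\le1$. Therefore,

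$$\|x\|\le\theta\Bigl[1+(1+\|G''\|)\min\bigl(\|G'^{-1}\|,\sqrt\kappa\bigr)\Bigr],$$

where the second term is absent if $m=1$. Each row of $G'^{-1}$ has norm distributed as $1/|g|$. Hence the minimum has mean $\lesssim\log\kappa$, and it is independent of $G''$. □

### B. Rules With Memory

*Proof of the upper bound in Theorem 3.1:* Take an optimal partition and $K=\prod_JO(J)$. For each cell, we construct an $O(J)$-equivariant gain $B_J(Y_J)$ with $a_i\gtrsim1$ and $v_i/a_i\lesssim\rho(J)\log\kappa$. By (9), this suffices. Number the indices of the cell $1,\ldots,b$.

If $b\le m$, let $S_J=Y_JY_J^T$ and

$$B_J=\operatorname{adj}(S_J)\,Y_J\,/\,E\det S_J.\tag{14}$$

This is the block NIC weighted by a determinant, a device also used in [19]. It has $a_i=1$. Multiplying row $j$ of the data by a constant $c$ divides row $j$ of (14) by $c$ and leaves the other rows unchanged. Hence $v_i$ does not depend on the eigenvalues, and $v_i\lesssim1$.

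If $b>m$, form the regularized gains from $Y_J$ alone, and let

$$B_J=B^{\mu_{m+1}}+T\,B^{\mu_m},\qquad T=(\mu_m/\mu_{m+1})^{1/4}.$$

First let $i>m$. By (11), $v_i\lesssim a_i(\mu_{m+1})+T^2a_i(\mu_m)\le Ta_i$. Testing with a unit vector orthogonal to the first $m-1$ rows shows that

$$\nu_i\le\sum_{j\ge m,\ j\ne i}\mu_jg_j^2.$$

This is at most $b\mu_{m+1}$ with probability $\gtrsim\sqrt{\mu_{m+1}/\mu_m}$. Thus

$$a_i\gtrsim\omega_i(\mu_{m+1})\gtrsim\mu_b/\sqrt{\mu_m\mu_{m+1}}=T/\rho(J).$$

Next let $i\le m$. Testing with a unit vector orthogonal to the other $m-1$ of the first $m$ rows gives $\nu_i\le\sum_{j>m}\mu_jg_j^2$. Hence $\omega_i(\mu_m)\gtrsim1$ and $a_i\gtrsim T$, while (12) gives $v_i\lesssim T^2\log\kappa$.

Multiplying $B_J$ by $\rho(J)/T$ yields the required bounds for all $i$. □

*Proof of the upper bounds in Theorem 3.2:* For (a), use (14) on $q$ cells of size $m$ and, if $\ell>0$, one of size $\ell$.

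For (b), divide $[1,\kappa]$ into $L$ intervals of ratio $\kappa^{1/L}$, and group the eigenvalues accordingly. A partition into at most $L$ cells separates at most $(1-1/L)r^2/2$ pairs. Put $B_i=Y_i/t_i$, where $t_i$ is the left end of the interval containing $\lambda_i$. Then $a_i\ge m$ and $v_i/a_i=\lambda_i/t_i\le\kappa^{1/L}$. □

These rules can maintain their own alignment with the eigenvectors. Add to $h$ a term $W\Omega$, where $\Omega$ is skew symmetric with off-diagonal blocks $f_{JJ'}(\|Y_J\|^2,\|Y_{J'}\|^2)Y_JY_{J'}^T$. This changes neither the symmetry (4) nor $H$. By the likelihood calculation in Appendix A, a small rotation between $i\in J$ and $j\in J'$ decays in the mean at the rate

$$(\lambda_i^{-1}-\lambda_j^{-1})\,E[f_{JJ'}\,(Y_iY_j^T)^2].$$

For $f(x,x')=e^{-(sx+s'x')/2}$, the expectation is proportional to $[(s+\lambda_i^{-1})(s'+\lambda_j^{-1})]^{-1}$. Cauchy matrices are nonsingular, so a linear combination of such $f$ gives any prescribed positive rate to all pairs with $\lambda_i\ne\lambda_j$.

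### C. Self-Tuning Rules Without Memory

*Proof of the upper bounds in Theorem 3.3:* Oja's rule has $a_i=m\lambda_i$ and $v_i=m\lambda_i^2$. Hence $M\le2\kappa$ for every $m$.

For $m\in\{r-1,r\}$, take

$$B=(S+I)^{-1}Y+\kappa^{-1/4}(S+I)^{-1/2}Y.\tag{15}$$

The gain $(S+I)^{-1/2}Y$ has noise coefficient $\lambda_ia_i(1)$. Its speed coefficient is at least $2\sqrt{\lambda_i}\,a_i(1+\lambda_i)$, because

$$s/\sqrt{s+1}\ge2\sqrt{\lambda_i}\,s/(s+1+\lambda_i)\qquad\text{for }s\ge0.$$

Since $\omega_i(1+\lambda_i)\ge\omega_i(1)/2$, Lemma 4.1 shows that (15) satisfies

$$a_i\gtrsim(1+\kappa^{-1/4}\sqrt{\lambda_i})\,\omega_i(1),\qquad v_i\lesssim\sqrt{\lambda_i}\,\omega_i(1).$$

Thus $v_i/a_i\lesssim\kappa^{1/4}$. If $m=r$, then $\nu_i=0$ and $\omega_i(1)\ge1/2$. If $m=r-1$, a unit vector orthogonal to all but one of the other rows shows that $\nu_i\le\kappa g^2$, so $\omega_i(1)\gtrsim\kappa^{-1/2}$. The penalties are therefore $\lesssim\kappa^{1/4}$ and $\lesssim\kappa^{3/4}$, respectively.

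For $m=r+1$, take $B=B^1$. Now $x_1=x_2=\lambda_i$ in (13). Hence $a_i\gtrsim1$ and

$$v_i\le E\frac{\lambda_i}{1+\lambda_i(g_1^2+g_2^2)}\lesssim\log\kappa.$$

For $m\ge r+2$, take the block NIC. It has $a_i=1$, and the inverse Wishart mean [20] gives $v_i=\lambda_iE(S^{-1})_{ii}=1/(m-r-1)$. Hence $M\le2m/(m-r-1)$. The moment condition holds because, for any Gaussian law, $(I-WW^T)X$ is a fixed matrix times $Y$ plus independent Gaussian noise. □

## V. Lower Bound Analysis

Consider a rule with finite penalty $M$ on a set $\mathcal R$. Rescale it so that $\inf_{\mathcal R}\min_i\gamma_ia_i=1$. By (7) and (9), throughout $\mathcal R$,

$$1\le a_i\le rM,\qquad v_i\lesssim Ma_i\lesssim M^2.\tag{16}$$

### A. The Cost of a Large Cell

*Lemma 5.1:* Let $J$ be a subset of one cell. Suppose that, at some $R\in\mathcal R$, its eigenvalues are $\mu_1\ge\cdots\ge\mu_b$ with $b>m$. Then $M\gtrsim\rho(J)/\sqrt{\log\kappa}$. Moreover, $M\gtrsim\rho(J)$ if $b=m+1$, and $M\gtrsim\mu_{m+2}/\mu_b$ if $b\ge m+3$.

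*Proof:* Replace $Y$ by $Y_J$, the gain by $E[B_J\mid Y_J]$, and $\Lambda$ by $\operatorname{diag}(\mu_j)$. The new gain is $O(b)$-equivariant and has the same $a_i$. By Jensen's inequality and (16),

$$E\operatorname{tr}(B^T\Lambda B)\lesssim M^2.$$

Let $\Pi$ be the projector onto the range of $Y$. The reflection $2\Pi-I$ fixes $Y$, so $B=\Pi B$.

We first show that the gain cannot avoid the strong directions:

$$E\operatorname{tr}(B^T\Lambda B)\ge(\mu_m/b)\,E\|B\|^2.\tag{17}$$

Condition on $Y^TY$, with eigenpairs $(s_j,w_j)$, and put $p_j=Yw_j/\sqrt{s_j}$. The orthonormal frame $(p_1,\ldots,p_m)$ has density proportional to $\exp(-\frac12\sum_js_jp_j^T\Lambda^{-1}p_j)$. By equivariance, $B=\sum_jp_j\beta_j^T$ with vectors $\beta_j$ that depend only on $Y^TY$. The cross terms in (17) vanish because the density is even in each $p_j$. It remains to prove that $E[p_j^T\Lambda p_j\mid Y^TY]\ge\mu_m/b$.

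Condition also on the other frame vectors. Then $p_j$ lies on the unit sphere of a subspace $\mathcal V$ of dimension $b-m+1$. Its second moment matrix is diagonal in an eigenbasis of the compression of $\Lambda^{-1}$ to $\mathcal V$. Exchanging two coordinates shows that the largest diagonal entry belongs to the eigenvector $\phi$ with the smallest eigenvalue. That entry is at least $1/b$.

The subspace $\mathcal V$ meets $\operatorname{span}(e_1,\ldots,e_m)$ nontrivially, so $\phi^T\Lambda^{-1}\phi\le1/\mu_m$. By Cauchy–Schwarz, $\phi^T\Lambda\phi\ge\mu_m$. This proves (17).

Next we bound the speed in the weakest direction. Since $B=\Pi B$, we have $|B_bY_b^T|\le\|B\|\sqrt{\Pi_{bb}}\,\|Y_b\|$. Hence

$$1\le a_b^2\lesssim(M^2/\mu_m)\,E\bigl[\Pi_{bb}\|Y_b\|^2\bigr].\tag{18}$$

Let $Y'$ consist of the first $b-1$ rows. Then $\Pi_{bb}=q/(1+q)$ with $q=Y_b(Y'^TY')^{-1}Y_b^T$. By rotation invariance on the right, $q=\|Y_b\|^2/\delta$, where $\delta$ is independent of $Y_b$. It is distributed as the squared distance from one column of $Y'$ to the span of the other $m-1$ columns. Conditioning on those columns and using eigenvalue interlacing, we see that $\delta$ stochastically dominates $\sum_{j=m}^{b-1}\mu_jg_j^2$.

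Write $\|Y_b\|^2=\mu_b\xi$ with $\xi\sim\chi_m^2$. Then

$$\Pi_{bb}\|Y_b\|^2=\frac{\mu_b^2\xi^2}{\mu_b\xi+\delta}\le\frac{\mu_b^2\,\xi(1+\xi)}{\mu_b+\delta}.$$

Insert this in (18), and integrate over $g_m$ by (1). The result is

$$1\lesssim M^2\mu_b^2\mu_m^{-3/2}\;E\Bigl(\mu_b+\sum_{j=m+1}^{b-1}\mu_jg_j^2\Bigr)^{-1/2}.$$

If $b=m+1$, the expectation equals $\mu_{m+1}^{-1/2}$. If $b\ge m+2$, keeping one term of the sum shows that it is $\lesssim\mu_{m+1}^{-1/2}\log\kappa$. If $b\ge m+3$, keeping two terms shows that it is $\lesssim\mu_{m+2}^{-1/2}$. The three claims follow. □

Lemmas 3.1 and 5.1, together with $M\ge1$, give the lower bound in Theorem 3.1.

*Proof of the lower bounds in Theorem 3.2:* (a) By convexity, a partition with all cells of size at most $m$ separates at least $d^*$ pairs. If $d<d^*$, some cell therefore contains $m+1$ indices. Take $\lambda_i=\kappa^{(r-i)/(r-1)}$, and apply Lemma 5.1 to these indices.

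(b) Distribute the eigenvalues as evenly as possible over the $L+1$ levels $1,\kappa^{1/L},\ldots,\kappa$. Suppose that some cell has at least $\lceil r/(L+1)\rceil+m+2$ indices. Then at least $m+2$ of them lie above the lowest level in that cell, and Lemma 5.1 gives $M\gtrsim\kappa^{1/L}$.

Otherwise, every cell has size at most $\beta=r/(L+1)+m+2$, and

$$\sum_J|J|^2\le L\beta^2+(r-L\beta)^2=\frac{r^2}{L+1}+L(L+1)(m+2)^2.$$

The inequality follows from convexity if $L\beta\le r$, and from $\sum_J|J|^2\le r\beta$ otherwise. The memory $(r^2-\sum_J|J|^2)/2$ is then at least the right side of (10), a contradiction. □

### B. Self-Tuning Rules With $m<r$

From now on, $K=O(r)$ and $\mathcal R=\mathcal R_\kappa$. Let $\alpha(\lambda)$ denote $a_r$ at the spectrum $(\kappa,\ldots,\kappa,\lambda)$. By equivariance, for every unit vector $u$,

$$\alpha(\lambda)=E[u^TBY^Tu]\quad\text{when the columns of }Y\text{ have covariance }\kappa I-(\kappa-\lambda)uu^T.\tag{19}$$

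*Proof of the lower bounds in Theorem 3.3 for $m<r$:* For $m=r-1$ and $m\le r-3$, apply Lemma 5.1 to the spectrum $(\kappa,\ldots,\kappa,1)$.

For $m=r-2$, we compare the speed at that spectrum with the noise at $(\kappa,\ldots,\kappa,1,1)$. Let $E_0$ refer to independent $N(0,\kappa)$ entries of $Y$. Let $(u,u')$ be an independent uniform orthonormal pair, and put

$$\ell_u=\kappa^{m/2}\exp\bigl(-\tfrac12(1-1/\kappa)\|Y^Tu\|^2\bigr).$$

The likelihood ratios for one and two weak directions are $\ell_u$ and $\ell_u\ell_{u'}$. By (7), (16), and equivariance,

$$1\le E_0[\ell_u\,u^TBY^Tu],\qquad\kappa E_0\bigl[\ell_u\ell_{u'}(\|B\|^2-\|B^Tu\|^2-\|B^Tu'\|^2)\bigr]\lesssim M^2.\tag{20}$$

Fix $Y$, and let $s_1\ge\cdots\ge s_m$ be the nonzero eigenvalues of $S$. Let $p,p'\in\mathbb R^m$ be the coordinates of $u,u'$ along the corresponding eigenvectors.

For $m+k\le r$, an $m\times k$ corner $V$ of a uniform matrix in $O(r)$ has density proportional to $\det(I-V^TV)^{(r-m-k-1)/2}$ on $V^TV<I$ [21, Ch. 7]. Hence $p$ is uniform on the unit ball, and the density of $(p,p')$ is bounded below on $\|p\|,\|p'\|\le1/2$.

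Substitute $q_j=\sqrt{1+s_j}\,p_j$, with Jacobian $\Delta=\prod_j(1+s_j)^{-1/2}$, and define $q'$ likewise. We have

$$\|q\|^2-1\le\|Y^Tu\|^2\le\|q\|^2,\qquad\|B^Tu\|\le\|B\|\,\|p\|,$$

where the last bound uses $B=\Pi B$. In the first part of (20), integrate over all $q$ and use $\|p\|\le\|q\|/\sqrt{s_m}$. In the second, keep only $\|q\|,\|q'\|\le1/2$. This gives

$$1\lesssim E_0\bigl[\kappa^{m/2}\Delta\|B\|s_m^{-1/2}\bigr],\qquad E_0\bigl[\kappa^m\Delta^2\|B\|^2\bigr]\lesssim M^2/\kappa.$$

Finally, $E_0s_m^{-1}\le E_0\operatorname{tr}(Y^TY)^{-1}=m/\kappa$. Cauchy–Schwarz yields $1\lesssim M^2/\kappa^2$. □

### C. Self-Tuning Rules With $m\ge r$

Here $S$ is invertible, and the obstruction is different. A nearly singular block may come from a weak signal, which calls for a large gain. It may also arise by chance from strong signals, in which case a large gain amplifies noise. The next lemma measures this conflict through second moments of mixed likelihood ratios, a method from minimax testing [22].

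*Lemma 5.2:* Let $m\ge r$ and $16\le\mu\le\kappa$. There are random matrices $F$ and $\Psi_\lambda$, for $1\le\lambda\le\mu/16$, such that $\alpha(\lambda)=E\langle F,\Psi_\lambda\rangle$ and

$$E\|F\|^2\lesssim M\alpha(\mu)+(\mu/\kappa)^2M^2.\tag{21}$$

Furthermore, if $\theta=\mu/\lambda\le\theta'=\mu/\lambda'$, then

$$|E\langle\Psi_\lambda,\Psi_{\lambda'}\rangle|\lesssim\theta^{(m-r)/2}\,\theta'^{-1/2}.\tag{22}$$

*Proof:* See Appendix B.

*Proof of the remaining lower bounds in Theorem 3.3:* Since $M\ge1$, the case $m\ge r+2$ is immediate, and in the other cases we may assume that $\kappa$ is large.

For $m=r$, take $\mu=\kappa$ and $\lambda=1$. Then $1\le\alpha(1)^2\lesssim M^2\kappa^{-1/2}$.

For $m=r+1$, we may assume $M\le\kappa$. Put

$$\alpha_k=\alpha(16^k),\qquad V_k=\sum_{j=0}^{k-1}\alpha_j^2,\qquad k_1=\lfloor\log_{16}\sqrt\kappa\rfloor.$$

Fix $1\le k\le k_1$, and take $\mu=16^k$. By (22), the Gram matrix of the $\Psi_{16^j}$, $j<k$, has entries of size $\lesssim4^{-|j-j'|}$. Its operator norm is therefore $\lesssim1$. Hence

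$$V_k\lesssim E\|F\|^2\lesssim M\alpha_k+M^2/\kappa\lesssim M\alpha_k.$$

Together with (16), this provides an integer $N\lesssim M$, independent of $k$, such that $V_k\le N\alpha_k\le N^2$. It follows that $V_{k+1}\ge V_k+V_k^2/N^2$, and so

$$\frac1{V_k}-\frac1{V_{k+1}}\ge\frac1{N^2+V_k}\ge\frac1{2N^2}.$$

This is a discrete form of the differential inequality argument of Hodges and Lehmann [23]. If $k_1\ge N$, summing from $N$ to $k_1$ and using $V_N\ge N$ gives $k_1-N+1\le2N$. In either case $k_1<3N$, which proves $M\gtrsim\log\kappa$. □

## VI. Application Examples

### A. The RLS Implementation

For $m=1$, the gain $\Lambda^{-1}Y$ has $a_i=v_i=1$, and hence penalty at most $2$. Its memory is $r(r-1)/2$. By Theorem 3.2(a), removing even one of these dimensions makes the worst-case penalty grow as a power of $\kappa$, whatever rule is used.

For $r=100$ and $m=1$, Theorem 3.2 gives the following orders.

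| Memory $d$ | $0$–$2490$ | $2500$–$3306$ | $3334$–$3695$ | $4950$ |
|---|---|---|---|---|
| Order of $M_d(\kappa)$ | $\kappa$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ | $1$ |

Blocks of ten samples lower the threshold for a bounded penalty only from $4950$ to $4500$.

### B. The Stochastic NIC Rule

The rule [4, eq. (36)] can be written as

$$w_k=w_{k-1}+\eta_k\Bigl(\frac{x_k}{w_{k-1}^Tx_k}-w_{k-1}\Bigr).$$

At the solution its increment is Cauchy distributed, so $v_1=\infty$. Decreasing the step size does not repair this. Let $0<\eta_k\le1$ be deterministic with $\sum_k\eta_k=\infty$. The direction of $x_k$ has a density bounded below on the sphere. While $w_{k-1}$ stays in a bounded set, a step of length greater than one therefore has conditional probability at least $c\eta_k$, for some $c>0$. By the conditional Borel–Cantelli lemma, $w_k$ converges with probability zero.

A regularized rule has finite variance, but Theorem 3.3 limits what it can achieve. For $m=r=1$ and a signal power ranging over $[1,\kappa]$, every memoryless rule in our class has penalty $\gtrsim\kappa^{1/4}$. The gain (15) attains this order. With three samples per update, the block NIC has penalty at most $6$ for every $\kappa$.

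## VII. Conclusions

For equivariant small-step rules on Gaussian data, the insensitivity of the NIC to the spectrum requires either memory or longer blocks. The best penalty is governed by a partition of the spectrum, and it is uniformly bounded exactly when the memory reaches $d^*$. For single samples, the matrix stored by the NIC has no directional dimension to spare. Without memory or knowledge of the spectrum, $r+2$ samples per update are necessary, and the NIC gradient itself shows that they suffice. The sharp dependence of the constants on $r$, the logarithmic gap in Theorem 3.1, and rules without the assumed symmetries remain open.

## Appendix A
## Proof of Lemma 3.2

We use the standard diffusion approximation [24, Sec. 11.2]. Suppose that the one-step mean and second moment of a Markov chain's increments, divided by $\eta$, converge locally uniformly to the coefficients of a well-posed diffusion. Suppose also that jumps above any fixed size have probability $o(\eta)$, locally uniformly, and that the initial states converge. Then the chain converges weakly to that diffusion.

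For $W=OU$, we have $h(W,X)=Oh(U,O^TX)$. The densities of $O^TX$, and their derivatives in $O$, are dominated by multiples of the Gaussian density with covariance $2\kappa I$. Hence $Eh$ is smooth in $W$, the second moments are continuous, and $\|h\|^2$ is uniformly integrable. Moreover, (5) gives

$$\|W_k-W_{k-1}-\eta h\|\le\min(\eta\|h\|,\eta^2\|h\|^2).$$

Applying (4) with $O=2UU^T-I$ shows that $U_\perp^TEh=0$ at every $W=UQ$, $Q\in O(r)$. At $W=U$, the matrix $U^TEh$ is skew symmetric and commutes with all sign matrices, so it also vanishes.

Thus the cited theorem applies to $\eta^{-1/2}(W_k-U)$. The limit has a linear drift and a constant covariance, and the drift of its $U_\perp$ component does not depend on its $U$ component.

To compute that drift, take $O=\exp(U_\perp AU^T-UA^TU_\perp^T)$. The logarithm of the likelihood ratio of $O^TX$ relative to $X$ has first-order term

$$-\sigma^{-1}\sum_{j,i}\gamma_iA_{ji}\,Z_jY_i^T.$$

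By the sign changes and permutations in (6), $E[H_{ji}Z_{j'}Y_{i'}^T]$ equals $\sigma a_i$ if $(j',i')=(j,i)$ and is zero otherwise. The drift of $A_{ji}$ is therefore $-\gamma_ia_iA_{ji}$. The same symmetries show that the $H_{ji}$ are uncorrelated, with variances $\sigma^2v_i/\lambda_i$. □

## Appendix B
## Proof of Lemma 5.2

Put $\epsilon=\mu/\kappa$ and $D=\operatorname{diag}(\sqrt\kappa I_{r-1},\sqrt\mu)$. Let $G$ be a standard normal $r\times m$ matrix, let $Y=DG$, and define

$$F=\operatorname{diag}(\epsilon I_{r-1},1)\,D\,B(Y).$$

By (7), $E\|F\|^2\le v_r+\epsilon^2\sum_{i<r}v_i$, where the coefficients are taken at $(\kappa,\ldots,\kappa,\mu)$. Now (21) follows from (16).

Let $z$ be uniform on the ball of radius $1/2$ in $\mathbb R^{r-1}$; it is absent if $r=1$. Set

$$w=(z,1),\qquad u=c\,(\sqrt\epsilon z,1),\qquad c^2=(1+\epsilon\|z\|^2)^{-1}\in[\tfrac45,1].$$

Then $u$ is a unit vector, $Du=c\sqrt\mu\,w$, and $u^TBY^Tu=c^2\langle F,ww^TG\rangle$. Under the law in (19), the columns of $D^{-1}Y$ have inverse covariance

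$$T=\operatorname{diag}(I_{r-1},\epsilon)+t\,ww^T,\qquad t=c^2(\theta-\epsilon)\in[\tfrac34\theta,\theta],$$

where we used $\theta\ge16$. Averaging (19) over $z$ gives $\alpha(\lambda)=E\langle F,\Psi_\lambda\rangle$, with

$$\Psi_\lambda=E_z\Bigl[c^2(\det T)^{m/2}\,e^{-\operatorname{tr}G^T(T-I)G/2}\,ww^TG\Bigr].$$

Let primes refer to $\lambda'$ and an independent $z'$, and put $N=T+T'-I$. For $x=(\bar x,x_r)$, we have $x_r^2\le2(w^Tx)^2+\|\bar x\|^2/2$. Hence

$$\|\bar x\|^2-x_r^2\ge\tfrac13\|x\|^2-\tfrac83(w^Tx)^2.$$

Since $t-8/3\ge\theta/3$, it follows that

$$N\succeq\tfrac13\bigl(I+\theta ww^T+\theta'w'w'^T\bigr).\tag{23}$$

In particular, $N$ is positive definite, and Gaussian integration gives

$$E\langle\Psi_\lambda,\Psi_{\lambda'}\rangle=m\,E_{z,z'}\Bigl[c^2c'^2\,(w^Tw')\,(w^TN^{-1}w')\Bigl(\frac{\det T\det T'}{\det N}\Bigr)^{m/2}\Bigr].$$

By (23) and Cauchy–Schwarz, $|w^TN^{-1}w'|\le3/\sqrt{\theta\theta'}$. Also, $\|w\|^2\|w'\|^2-(w^Tw')^2\ge\|z-z'\|^2$, so (23) gives

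$$\det N\ge3^{-r}\theta'\bigl(1+\theta\|z-z'\|^2\bigr).$$

Together with $\det T\le2\theta$ and $\det T'\le2\theta'$, these bounds yield

$$|E\langle\Psi_\lambda,\Psi_{\lambda'}\rangle|\lesssim(\theta\theta')^{-1/2}\,\theta^{m/2}\,E\bigl(1+\theta\|z-z'\|^2\bigr)^{-m/2}.$$

The vector $z-z'$ has a bounded density on $\mathbb R^{r-1}$, and $m>r-1$. The last expectation is therefore $\lesssim\theta^{-(r-1)/2}$, which proves (22). □
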